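```latex
\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\SINR}{\mathsf{SINR}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Tloc}{T^{\mathsf{loc}}}
\allowdisplaybreaks

\begin{document}

\title{\huge A Polynomial-Time Approximation Scheme for Latency Optimization in Multi-Server Edge Computing under Planar Path Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how closely the minimum latency of a multi-server edge network can be approached in polynomial time. Each mobile device (MD) either trains locally or chooses an edge server (ES), a sub-channel and a transmit power, and transmissions on a common sub-channel interfere. This mixed-integer problem is the core of latency optimization for blockchain-based federated learning. We give a randomized polynomial-time algorithm whose expected total latency is at most $1+\eps$ times the global optimum, for every fixed $\eps>0$. We assume that the nodes lie in the plane with power-law path loss, that the number of sub-channels is fixed, and that an MD's processing speed is at least a fixed fraction of both the bandwidth and the ES speeds. Energy budgets, if present, are exceeded by a factor of at most $1+\eps$. Node density, link lengths, power limits and noise levels are unrestricted. The algorithm is a dynamic program that describes the interference crossing the boundary of a region with logarithmically many bits. It also gives a randomized $(3+\eps)$-approximation for maximum-weight link selection in the planar physical interference model, with or without power control, when the decoding thresholds are bounded below by a constant. The best earlier ratio that we know of for power control grows with the spread of the link lengths. Finally, we show that the latency problem becomes APX-hard if either the path-loss assumption or the bound relating speed to bandwidth is removed.
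\end{abstract}

\section{Introduction}
Training machine learning models at the wireless edge forces a choice on every mobile device (MD). It can process its own data, which is slow, or send the data to an edge server (ES), which disturbs every other MD on the same sub-channel. In blockchain-based federated learning (BFL) this choice is made in each training round, and the resulting delay is added to the delays of consensus and block mining \cite{nguyen,kim}.

In this setting, Nguyen \emph{et al.} \cite{nguyen} formulated the joint selection of offloading decisions, sub-channels, powers and computing resources as a latency minimization problem. They noted that it is non-convex, with both discrete and continuous variables, and trained an actor-critic agent to solve it. Their agent outperforms other learned policies in simulation, but its distance from the optimum is unknown. We study whether any polynomial-time algorithm can be guaranteed to come close to that optimum.

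\subsection{Related Works}
Three lines of work bear on this question.

\subsubsection{Offloading under Interference}
The work in \cite{sard} computed local optima of a multi-cell offloading problem by successive convex approximation. The authors in \cite{chen} analyzed the equilibria of an offloading game. Joint server, sub-channel and power selection was studied in \cite{tran}, with an approximate interference term and a heuristic search. None of these methods, nor that of \cite{nguyen}, is known to approach the global optimum. For arbitrary channel gains, sum-rate maximization is already NP-hard \cite{luo}.

\subsubsection{Link Selection under Geometric Path Loss}
When gains decay with distance, selecting a largest set of links that meet a signal-to-interference-plus-noise ratio (SINR) threshold is still NP-hard \cite{gouss,andrews}. Constant-factor approximations are known when all links have equal weight \cite{kess11,hm11}. Latency minimization is a \emph{weighted} problem, because MDs gain different amounts from offloading. For weighted links, a constant factor is known for the linear power assignment \cite{hm12}. With power control, the best ratio that we are aware of is $O(\log^*\Delta_0)$ \cite{ht15}, where $\Delta_0$ is the spread of the link lengths. For utilities that depend on the data rate, the ratios are $O(\log N)$ for $N$ links \cite{kess12} and doubly logarithmic in the spread of lengths and rates \cite{aht}. These algorithms are much faster than ours, and they apply to metrics more general than the plane.

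\subsubsection{Geometric Approximation Schemes}
We borrow several ideas. Random dissections with logarithmically many boundary portals are due to Arora \cite{arora}. Passing the few large objects down a hierarchy is the method of \cite{ejs,chan} for packing disks. Grouping distant sources comes from the fast multipole method \cite{fmm} and from well-separated pair decompositions \cite{ck}. Charging the loss in a random partition to the growth of balls appears in \cite{frt,mn}.

\begin{table}
\scriptsize\centering
\caption{Approximation ratios. Our results are randomized and assume planar path loss. Their other conditions are given in the statements cited.}
\label{tab:compare}
\begin{tabular}{|p{2.6cm}||p{3.0cm}|p{1.7cm}|}
\hline
\textbf{Problem} & \textbf{Earlier work} & \textbf{This paper}\\ \hline
Total latency with interference & Learned policies, heuristics \cite{nguyen,tran} & $1+\eps$ (Thm.~\ref{th:main})\\ \hline
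Weighted sum rate, power control & $O(\log N)$ \cite{kess12}, doubly logarithmic \cite{aht} & $1+\eps$ (Cor.~\ref{co:other})\\ \hline
Weighted links, power control & $O(\log^*\Delta_0)$ \cite{ht15} & $3+\eps$ (Cor.~\ref{co:cap})\\ \hline
Weighted links, prescribed powers & $O(1)$ for linear powers \cite{hm12} & $3+\eps$ for any powers (Cor.~\ref{co:cap})\\ \hline
\end{tabular}
\end{table}

\subsection{Motivations and Key Contributions}
Existing techniques meet the following obstacles:
\begin{itemize}
\item Replacing interference by pairwise conflicts loses more than a constant factor \cite{ht15}, because weak contributions add up over many length scales.
\item Distant interference cannot be ignored. When powers and noise levels are unrestricted, a short link can disturb receivers far away.
\item A dynamic program must therefore record the interference that crosses the boundary of each region. Recording $O(\log N)$ boundary values separately takes superpolynomial time.
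\end{itemize}
We overcome the last obstacle by inflating the recorded powers until each is within a constant factor of the value one scale above it. Each value then costs a constant number of bits, and the fictitious interference that this creates is negligible at every receiver. Table~\ref{tab:compare} compares our results with earlier work. Our contributions are:
\begin{enumerate}
\item We give a randomized polynomial-time approximation scheme for joint offloading, server association, sub-channel assignment and power control. It needs planar path loss, a fixed number of sub-channels and bounded speed ratios, and it meets energy budgets up to a factor $1+\eps$ (Theorem~\ref{th:main}).
\item We derive it from a general result. For any list of planar links with arbitrary powers and weights, and with signal-to-interference targets bounded below, we recover a $1-\eps$ fraction of the optimal weight while exceeding each interference limit by at most $1+\eps$ (Theorem~\ref{th:pack}).
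\item We deduce guarantees for shared processors, deadlines, weighted sum rate and an unbounded number of sub-channels. We also obtain a $(3+\eps)$-approximation for weighted link selection that violates no threshold (Corollaries~\ref{co:other}--\ref{co:cap}).
\item We prove that the latency problem is APX-hard without planar path loss, and also without the bound relating local speed to bandwidth (Theorem~\ref{th:hard}).
\end{enumerate}
These are results on computational complexity. The exponent of the running time is large, and we report no experiments.

\subsection{Paper Organization}
Section~\ref{sec:model} states the latency problem and the main theorem. Section~\ref{sec:pack} introduces link packing, and Section~\ref{sec:alg} develops the algorithm for it. Section~\ref{sec:more} gives further guarantees and the hardness results, and Section~\ref{sec:conc} concludes. All proofs are in the appendices. Table~\ref{tab:not} lists the notation.

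\begin{table}
\scriptsize\centering
\caption{Main symbols.}
\label{tab:not}
\begin{tabular}{|p{0.9cm}|p{2.6cm}|p{0.9cm}|p{2.6cm}|}
\hline
$N,M$ & Numbers of MDs, ESs & $G,W$ & Sub-channel count, width\\ \hline
$D_n$ & Data size & $\alpha$ & Path-loss exponent\\ \hline
$c_n$ & Local latency & $e_{n,m}$ & Execution latency\\ \hline
$s_i,r_i$ & Sender, receiver & $p_i,J_i$ & Power, tolerance\\ \hline
$\rho_i,k_i$ & Radius, rank & $H_i$ & Home cell\\ \hline
$A\sim B$ & Partner cells & $\mathcal C(Q)$ & Collar of cell $Q$\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
\subsection{Overall System Architecture}
There are $N$ MDs, $M$ ESs and $G$ sub-channels of bandwidth $W$. In a training round, MD $n$ holds $D_n$ bits. It either trains locally or offloads its data to one ES $m$ over one sub-channel $g$, at a power $p_n\in(0,P_n]$. An ES serves at most one MD on each sub-channel. Let $h_{n,m}$ be the gain from MD $n$ to ES $m$, and let $\sigma_m^2>0$ be the noise power at ES $m$. Then
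\begin{equation}
\SINR_n=\frac{p_nh_{n,m}}{\sigma_m^2+\sum_{j}p_jh_{j,m}},
\end{equation}
where $j$ ranges over the other MDs that transmit on sub-channel $g$.

\subsection{Formulation of System Latency Problem}
The transmission time of an offloading MD is
\begin{equation}\label{eq:time}
t_n=\frac{D_n}{W\log_2(1+\SINR_n)}.
\end{equation}
Its latency is $t_n+e_{n,m}$, where the execution latency $e_{n,m}$ is given. The latency of an MD that trains locally is a given number $c_n$. We minimize
\begin{equation}\label{eq:obj}
T=\sum_{n\text{ local}}c_n+\sum_{n\text{ offloads to }m}(t_n+e_{n,m})
\end{equation}
over all offloading decisions, sub-channels and powers, subject to the energy budgets $p_nt_n\le E_n$. We allow $E_n=\infty$. Let $T^*$ be the optimal value and let $\Tloc=\sum_nc_n$.

This is the coupled part of the per-round problem in \cite{nguyen}. There, bandwidth, CPU frequency and hash rate have separate bounds for each MD and are best set to their largest feasible values. The consensus and mining latencies then become additive constants, which preserve our guarantee. We make two simplifications. The number of rounds is taken as given, so we impose no accuracy constraint. The time to upload a locally trained model is treated as a constant included in $c_n$.

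\subsection{Approximability of System Latency}
We use two assumptions.

\begin{assumption}[Planar Path Loss]\label{as:plane}
The MDs and ESs are at distinct points $x_n,y_m\in\mathbb R^2$, and $h_{n,m}=|x_n-y_m|^{-\alpha}$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}[Bounded Speed Ratios]\label{as:speed}
For some $\kappa\ge1$ and all $n,m$: (i) $c_n\le\kappa D_n/W$, and (ii) $e_{n,m}\ge c_n/\kappa$.
\end{assumption}

Part (i) says that an MD processes at least $W/\kappa$ bits per second. Part (ii) says that an ES is at most $\kappa$ times faster than an MD. Neither part restricts the positions of the nodes.

Throughout, $\Delta\ge2$ is such that all distances between nodes and all finite positive input numbers lie in $[1/\Delta,\Delta]$. Thus $\log\Delta$ plays the role of a bit length. Operations on real numbers have unit cost.

\begin{theorem}[Approximation Scheme for System Latency]\label{th:main}
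Fix $\alpha$, $\kappa$, $G$ and $\eps>0$. Under Assumptions~\ref{as:plane} and~\ref{as:speed}, a randomized algorithm finds offloading decisions, sub-channels and powers with
\begin{equation}
\mathbb E[T]\le(1+\eps)\,T^*
\end{equation}
in time polynomial in $N$, $M$ and $\log\Delta$. The output always satisfies the assignment constraints, the power limits and $p_nt_n\le(1+\eps)E_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Link Packing Model}\label{sec:pack}
We reduce \eqref{eq:obj} to a discrete problem in which every way of operating a link is listed separately.

\begin{definition}[Link Packing]
Let $V\subset\mathbb R^2$ be a finite set of \emph{sites} and $\mathcal O$ a finite list of \emph{options}. Option $i$ has a sender $s_i\in V$, a receiver $r_i\in V\setminus\{s_i\}$, a sub-channel $g_i\in\{1,\dots,G\}$, a power $p_i>0$, a tolerance $J_i>0$ and a weight $w_i\ge0$.

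Each site has a \emph{rule} that specifies which sets of options with an endpoint there may be chosen together. A rule is closed under taking subsets, can be tested in polynomial time, and allows at most one option per sub-channel.

A set $S\subseteq\mathcal O$ is \emph{$z$-feasible} if it obeys all rules and, for every $i\in S$,
\begin{equation}
I_i(S):=\sum_{j\in S\setminus\{i\}:\,g_j=g_i}p_j|s_j-r_i|^{-\alpha}\le zJ_i.
\end{equation}
\emph{Feasible} means $1$-feasible, and $\OPT$ is the largest total weight $w(S)$ of a feasible set.
\end{definition}

\begin{theorem}[Approximation Scheme for Link Packing]\label{th:pack}
Fix $\alpha,\gamma_0,\eps>0$ and $G$. Suppose that every option satisfies
\begin{equation}\label{eq:floor}
p_i|s_i-r_i|^{-\alpha}\ge\gamma_0J_i.
\end{equation}
Then a randomized algorithm finds a $(1+\eps)$-feasible set $S$ with $\mathbb E[w(S)]\ge(1-\eps)\OPT$, in time polynomial in $|V|$, $|\mathcal O|$ and $\log\Delta$.
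\end{theorem}
\begin{proof}
See Section~\ref{sec:alg} and Appendices~\ref{app:geo} and~\ref{app:dp}.
\end{proof}

\section{Algorithm Design for Link Packing}\label{sec:alg}
We build a random hierarchy of rectangles, express the interference in terms of it, and optimize by dynamic programming. Let $\eps\le1/6$. Constants in $O(\cdot)$ may depend on $\alpha,\gamma_0,G$ and $\eps$.

The \emph{radius} of option $i$ is $\rho_i=(p_i/J_i)^{1/\alpha}$. Its \emph{rank} is the integer $k_i$ with $2^{k_i}<\rho_i\le2^{k_i+1}$. With $\lambda=\gamma_0^{-1/\alpha}$, condition \eqref{eq:floor} reads
\begin{equation}\label{eq:len}
|s_i-r_i|\le\lambda\rho_i.
\end{equation}
Choose a constant $\theta\ge\max\{1,\lambda\}$ with $(1+16/\theta)^\alpha\le1+\eps$, and put
\begin{equation}
\begin{aligned}
\theta_1&=2\theta+30, & \tau&=\theta_1+2\lambda,\\
K&=\lceil\log_2(32\tau/\eps)\rceil, & R&=128\eps^{-1}\log_2|V|.
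\end{aligned}
\end{equation}
Of these parameters, only $R$ grows with the input.

\subsection{Random Cell Hierarchy}
A \emph{cell of level $\ell$} is a half-open axis-parallel rectangle with both sides in $[2^\ell,5\cdot2^\ell]$. Its area is at least $4^\ell$ and its diameter is less than $7.5\cdot2^\ell$.

The root is a square of side $2^{\ell_{\max}}$, with $\ell_{\max}>\max_ik_i+K$, that contains $V$ and every disk of radius $\tau2^{k_i}$ around $r_i$. The lowest level satisfies $\ell_{\min}\le\min_ik_i$, and $(\theta+16)2^{\ell_{\min}}$ is less than every distance between two sites. We can arrange that the number of levels is $Z=O(\log\Delta)$.

Let $v(x,t)$ be the number of sites within distance $t$ of $x$. A site $x$ is \emph{heavy at level $\ell$} if
\begin{equation}
v(x,2^{\ell-4})>\tfrac12\,v(x,2^{\ell+4}).
\end{equation}

Each cell of level $\ell+1$ that contains a site is split as follows, with $L=2^\ell$. A side of length $u$ is divided into $\lfloor u/(2L)\rfloor$ equal parts, whose lengths lie in $[2L,4L)$. Each interior division point $z$ has two windows,
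\begin{equation}
[z-L/2,\,z-L/4]\quad\text{and}\quad[z+L/4,\,z+L/2].
\end{equation}
We take a window that is farther than $L/8$ from the corresponding coordinate of every site of the cell that is heavy at level $\ell$. We then cut at a uniformly random point of this window. These \emph{level-$\ell$ cuts} produce at most $25$ children, each a cell of level $\ell$.

A site is deleted if, for some $\ell$, it is within $2^\ell/R$ of a level-$\ell$ cut of its cell. Option $i$ is dropped if one of its endpoints is deleted, or if $r_i$ is within $\tau2^{k_i}$ of a level-$\ell$ cut of its cell for some $\ell\ge k_i+K$.

\begin{lemma}[Loss and Separation]\label{le:tree}
A suitable window always exists. Each option is dropped with probability at most $3\eps$. Two surviving sites in different cells of level $\ell$ are at distance at least $2^\ell/R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geo}.
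\end{proof}

Because the cuts avoid heavy sites, $R$ does not depend on the number of levels. From now on we keep only the surviving sites, the retained options and the cells that contain a surviving site. These cells form a tree with one site in each leaf.

The \emph{home} $H_i$ of option $i$ is the cell of level $k_i+K$ that contains $r_i$. It contains the disk of radius $\tau2^{k_i}$ around $r_i$, and hence $s_i$.

\subsection{Interference Accounting}
Let $d(A,B)$ be the distance between two sets. Cells $A,B$ of level $\ell$ are \emph{neighbors} if $d(A,B)\le\theta2^\ell$. They are \emph{partners}, written $A\sim B$, if they are not neighbors but their parents are. Option $i$ is \emph{visible} at a cell $Q$ of level $\ell$ if $Q$ is $H_i$ or a descendant of $H_i$, and $d(Q,\{s_i,r_i\})\le\theta_12^\ell$.

\begin{lemma}[Partners and Visibility]\label{le:part}
\leavevmode
\begin{enumerate}
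\item[(a)] The cells of two distinct sites are partners at exactly one level. A cell has at most $4\theta_1^2$ partners. If $A\sim B$ at level $\ell$, $x\in A$ and $y\in B$, then
\begin{gather*}
\theta2^\ell<d(A,B)\le|x-y|\le\theta_12^\ell,\\
d(A,B)^{-\alpha}\le(1+\eps)|x-y|^{-\alpha}.
\end{gather*}
\item[(b)] Option $i$ is visible at every cell of level at most $k_i+K$ that contains one of its endpoints. At levels at most $k_i$, it is also visible at the partners of these cells. If it is visible at $Q\ne H_i$, it is visible at the parent of $Q$.
\item[(c)] At most $U=2G\big(1+((2\theta_1+8)2^K+\lambda)^\alpha\big)$ options of a feasible set are visible at any one cell.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

We charge the interference from a sender to a receiver at the level where their cells are partners. Options whose rank is at least that level are visible, so they can be handled individually. For the other options we record only the total power in each cell. Partners may lie on opposite sides of the boundary of a much larger cell, and their totals must then be passed across that boundary.

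\begin{definition}[Collar]
The \emph{collar} $\mathcal C(Q)$ of a cell $Q$ of level $q$ consists of all cells $A$ whose level $\ell$ satisfies $2^q/(\theta_1R)\le2^\ell\le2^q$ and $d(A,\partial Q)\le\theta_12^\ell$. In particular, $Q\in\mathcal C(Q)$.
\end{definition}

We use two sets of numbers. A \emph{coarse} value is $0$ or an integer power of $1+\eps$. A \emph{fine} value is $0$ or an integer power of $1+\eps/Z$. Nonzero values are restricted to $[(|V|\Delta)^{-C},(|V|\Delta)^C]$ for a sufficiently large constant $C$. Let $\eta$ be the largest integer power of $1+\eps$ with
\begin{equation}\label{eq:eta}
\frac{4\theta_1^2\,2^{\alpha+1}\big(1+(\theta_1+8)^\alpha\big)}{1-2^{-\alpha}}\,\eta\le\eps.
\end{equation}
A labeling of $\mathcal C(Q)$ by coarse values $\hat a_A$ is \emph{regular} if
\begin{equation}\label{eq:reg}
\eta\,\hat a_{A'}\le\hat a_A\le\hat a_{A'}
\end{equation}
whenever $A$ and its parent $A'$ both belong to $\mathcal C(Q)$.

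\begin{lemma}[Short Boundary Descriptions]\label{le:collar}
\leavevmode
\begin{enumerate}
\item[(a)] If $A\sim B$ and exactly one of $A,B$ is in the subtree rooted at $Q$, then $A,B\in\mathcal C(Q)$.
\item[(b)] A collar has $(|V|\log(2\Delta))^{O(1)}$ regular labelings.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

\subsection{Dynamic Programming Formulation}
\subsubsection{State}
A state of cell $Q$ consists of:
\begin{itemize}
\item a set $S_Q$ of at most $U$ options visible at $Q$;
\item a fine value $f_Q^i$ for each $i\in S_Q$;
\item for each sub-channel, two fine values $a_Q,b_Q$ and a regular labeling $\hat a$ of $\mathcal C(Q)$.
\end{itemize}
Here $a_Q$ bounds the power sent from $Q$ by options whose rank is below the level of $Q$. The value $b_Q$ bounds the interference charged at the proper ancestors of $Q$. The value $f_Q^i$ accumulates the interference at $r_i$. We omit the sub-channel index. Each sum of powers below is over one sub-channel, which is $g_i$ in the formulas for option $i$.

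\subsubsection{Constraints}
Let $Q$ have level $\ell$, and let $Q'$ range over its children. For $A=Q$ or $A\sim Q$, put
\begin{equation}
\Pi_Q(A)=\sum_{j\in S_Q:\ s_j\in A,\ k_j\ge\ell}p_j.
\end{equation}
For $i\in S_Q$, let $B$ be the level-$\ell$ cell of $r_i$. Define the charge $u_Q^i=b_Q$ if $Q=B$ and $\ell=k_i$. If $Q\sim B$ and $\ell\le k_i$, define
\begin{equation}\label{eq:charge}
u_Q^i=\big(a_Q+\Pi_Q(Q)-p_i\mathbf 1[s_i\in Q]\big)\,d(Q,B)^{-\alpha}.
\end{equation}
In all other cases $u_Q^i=0$. The constraints at $Q$ are:
\begin{enumerate}
\item[(C1)] The options of $S_{Q'}$ whose home is not $Q'$ are exactly the options of $S_Q$ that are visible at $Q'$. If $Q$ is a leaf, the options of $S_Q$ with an endpoint at its site obey that site's rule.
\item[(C2)] $\hat a_Q\ge a_Q$, and
\[
a_Q\ge\sum_{Q'}a_{Q'}+\sum_{j\in S_Q:\ s_j\in Q,\ k_j=\ell-1}p_j.
\]
\item[(C3)] For each child $Q'$,
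\[
b_{Q'}\ge b_Q+\sum_{A\sim Q}\big(\hat a_A+\Pi_Q(A)\big)\,d(A,Q)^{-\alpha}.
\]
\item[(C4)] For each $i\in S_Q$,
\[
f_Q^i\ge u_Q^i+\sum_{Q':\,i\in S_{Q'}}f_{Q'}^i,
\]
and $f_Q^i\le e^{6\eps}J_i$ if $Q=H_i$.
\item[(C5)] Any two of the states of $Q$ and its children give the same labels to the cells common to their collars.
\end{enumerate}
The labels in (C2) and (C3) are read from the state of $Q$, which contains them by Lemma~\ref{le:collar}(a). Thus the constraints at $Q$ involve only the states of $Q$ and its children. An assignment of states to all cells is \emph{valid} if it satisfies them everywhere.

\subsubsection{Reward}
The reward of $Q$ is the weight of the options in $S_Q$ whose home is $Q$. The total reward is therefore $w(S)$, where $S=\{i:i\in S_{H_i}\}$ is the \emph{selected set}.

\begin{lemma}[Soundness]\label{le:sound}
The selected set of a valid assignment is $e^{6\eps}$-feasible.
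\end{lemma}

\begin{lemma}[Completeness]\label{le:comp}
Every feasible set of retained options is the selected set of some valid assignment.
\end{lemma}
\begin{proof}[Proofs]
See Appendix~\ref{app:dp}.
\end{proof}

\subsection{Overall Procedure}
Algorithm~\ref{alg} collects the steps. The tree has at most $|V|Z$ cells, each with at most $25$ children. By Lemma~\ref{le:collar}(b), each cell has polynomially many states, so the running time is polynomial.

The retained options of an optimal set form a feasible set. By Lemma~\ref{le:tree}, its expected weight is at least $(1-3\eps)\OPT$. By Lemmas~\ref{le:sound} and~\ref{le:comp}, the output is $e^{6\eps}$-feasible and weighs at least as much as this set. Running the algorithm with $\eps/12$ in place of $\eps$ proves Theorem~\ref{th:pack}.

\begin{algorithm}
\footnotesize
\caption{Link packing}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Sites $V$, options $\mathcal O$, accuracy $\eps$
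\STATE Build the random hierarchy, delete sites and drop options
\STATE If no option is retained, return $\emptyset$
\STATE Compute homes, partners and collars
\FOR{each cell $Q$, from the leaves to the root}
\FOR{each state of $Q$}
\STATE Enumerate the tuples of child states that satisfy (C1)--(C5)
\STATE Store the reward of $Q$ plus the largest sum of stored child values, or $-\infty$ if there is no such tuple
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} The selected set traced back from the best root state
\end{algorithmic}
\end{algorithm}

\section{Further Guarantees and Hardness}\label{sec:more}
\subsection{Other Objectives and Many Sub-Channels}
In the next two corollaries, the algorithms are randomized and run in polynomial time for fixed $\alpha,\kappa,\gamma_0,\eps$. Energy budgets are met up to a factor $1+\eps$.

\begin{corollary}[Other Objectives]\label{co:other}
Fix $G$, and let Assumption~\ref{as:plane} hold.
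\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:speed}, Theorem~\ref{th:main} remains true if each ES must also divide its processor among its MDs, with a share $\mu_n$ giving execution latency $e_{n,m}/\mu_n$.
\item[(b)] Under Assumption~\ref{as:speed}(i), for any deadline $T_0$, one can find a solution whose expected amount of data finished by $(1+\eps)T_0$ is at least $1-\eps$ times the most that any solution finishes by $T_0$. Only MDs that have finished all their data are counted.
\item[(c)] For weights $\omega_n\ge0$, one can find a solution whose expected weighted sum rate $\sum_n\omega_n\log_2(1+\SINR_n)$ is at least $1-\eps$ times that of any solution in which every transmitting MD has SINR at least $\gamma_0$. In the output, every transmitting MD has SINR at least $(1-\eps)\gamma_0$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Many Sub-Channels]\label{co:many}
Under Assumptions~\ref{as:plane} and~\ref{as:speed}(i), with $G$ part of the input, one can achieve
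$\mathbb E[T]\le(1-1/e)T^*+(1/e+\eps)\Tloc$
in time that is also polynomial in $G$.
\end{corollary}

\subsection{Weighted Link Selection with Exact Thresholds}
In the \emph{weighted capacity problem}, we are given weighted links $(s_i,r_i)$, thresholds $\beta_i$ and a noise power $\sigma^2\ge0$. We seek a heaviest set of node-disjoint links that can share one channel with $\SINR_i\ge\beta_i$ for every chosen link.

\begin{corollary}[Weighted Capacity]\label{co:cap}
Fix $\alpha,\gamma_0,\eps>0$. For links in the plane with gains $|x-y|^{-\alpha}$ and thresholds $\beta_i\ge\gamma_0$, a randomized polynomial-time algorithm meets all thresholds exactly and obtains, in expectation, at least $1/(3+\eps)$ of the optimal weight. The powers may be prescribed arbitrarily, adjustable up to individual limits, or unrestricted.
\end{corollary}
\begin{proof}[Proofs of the corollaries]
See Appendix~\ref{app:cor}.
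\end{proof}

\subsection{Necessity of the Assumptions}
\begin{theorem}[Hardness]\label{th:hard}
Let $G=1$, $\kappa=4$ and $E_n=\infty$. There is $\eps_0>0$ such that approximating $T^*$ within a factor $1+\eps_0$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:speed} holds and the gains are arbitrary.
\item[(b)] Assumption~\ref{as:plane} holds for any fixed $\alpha>0$, and Assumption~\ref{as:speed}(ii) holds, but Assumption~\ref{as:speed}(i) is not required.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}
Both reductions choose $e_{n,m}$ separately for each pair. Theorem~\ref{th:main} allows this, but it is more general than the execution model of \cite{nguyen}.

\section{Conclusion}\label{sec:conc}
This paper showed that the total latency of a multi-server edge network can be approximated to any fixed accuracy in randomized polynomial time. The result assumes planar path loss, a fixed number of sub-channels and bounded speed ratios, and it allows a small excess over energy budgets. The same algorithm gave a constant-factor approximation for weighted capacity in the plane with thresholds bounded below. We do not know whether Assumption~\ref{as:speed}(ii) can be removed, whether an approximation scheme exists for unbounded $G$, or whether the exponent of the running time can be made independent of $\eps$.

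\appendices

\section{Proofs of Lemmas~\ref{le:tree}--\ref{le:collar}}\label{app:geo}
\subsection{Proof of Lemma~\ref{le:tree}}
\emph{Windows.} Let $x,y$ be heavy at level $\ell$ and lie in one cell of level $\ell+1$, so that $|x-y|<15L$. Suppose that the disks of radius $L/16$ around them are disjoint. Both disks lie within $16L$ of $x$, so heaviness of $x$ gives $v(x,L/16)>v(y,L/16)$. Heaviness of $y$ gives the reverse inequality, a contradiction. Hence $|x-y|\le L/8$.

If neither window at $z$ were suitable, one heavy site would have coordinate at most $z-L/8$ and another at least $z+L/8$. This is impossible.

\emph{Probabilities.} Fix a site $x$ and $t\le L/8$, and condition on the higher levels. Division points are at least $2L$ apart. So in each of the two directions at most one cut can come within $t$ of $x$, and it does so with probability at most $2t/(L/4)$. Therefore
\begin{equation}\label{eq:cut}
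\Pr[x\text{ is within }t\text{ of a level-}\ell\text{ cut of its cell}]\le16t/2^\ell.
\end{equation}

Since $R\ge8$, a site is never deleted at a level where it is heavy. At any other level, $v(x,2^{\ell+4})\ge2v(x,2^{\ell-4})$. This happens for at most $\log_2|V|$ levels in each residue class modulo $8$. By \eqref{eq:cut}, $x$ is deleted with probability at most $8\log_2|V|\cdot16/R=\eps$.

The remaining reason for dropping option $i$ has probability at most
\[
\sum_{\ell\ge k_i+K}16\tau2^{k_i-\ell}\le32\tau2^{-K}\le\eps.
\]
Together with its two endpoints, this gives $3\eps$.

\emph{Separation.} Sites in different level-$\ell$ cells were first separated by a cut of some level $\ell'\ge\ell$. If they survive, both are farther than $2^{\ell'}/R$ from that cut. \qed

\subsection{Proof of Lemma~\ref{le:part}}
(a) Parents of neighbors are neighbors. The root is its own neighbor, and distinct leaves are not neighbors, by the choice of $\ell_{\min}$. Hence the partner level exists and is unique.

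If $A\sim B$ at level $\ell$, their parents are within $2\theta2^\ell$ of each other and have diameters below $15\cdot2^\ell$. So $|x-y|\le\theta_12^\ell$. Also,
\[
|x-y|\le d(A,B)+16\cdot2^\ell\le(1+16/\theta)\,d(A,B),
\]
which gives the bound on $d(A,B)^{-\alpha}$. The partners of a cell are disjoint, have area at least $4^\ell$, and lie in a disk of radius $\theta_12^\ell$. So there are at most $\pi\theta_1^2$ of them.

(b) Both endpoints lie in $H_i$, which gives the first claim. Let $Q$ be a partner of an endpoint's cell at level $\ell\le k_i$. By (a) and \eqref{eq:len}, every point of $Q$ is within $\theta_12^\ell$ of that endpoint and within $(\theta_1+2\lambda)2^{k_i}=\tau2^{k_i}$ of $r_i$. So $Q$ is a descendant of $H_i$ and $i$ is visible at $Q$. The last claim follows from the definition.

(c) Let $Q$ have level $\ell$, and put $t=2^{\ell-K}$ and $\delta=(2\theta_1+8)2^K$. Every option visible at $Q$ has $\rho_i>t$ and has an endpoint in the set $Y$ of points within $\theta_12^\ell$ of $Q$. The diameter of $Y$ is at most $\delta t$. Fix a feasible set and a sub-channel.

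Let $X$ be its visible options with sender in $Y$, and let $i\in X$ have the least power. For $j\in X$, \eqref{eq:len} gives $|s_j-r_i|\le(\delta+\lambda)\rho_i$. So each $j\ne i$ causes interference at least
\[
p_i\rho_i^{-\alpha}(\delta+\lambda)^{-\alpha}=J_i(\delta+\lambda)^{-\alpha}
\]
at $r_i$. Hence $|X|\le1+(\delta+\lambda)^\alpha$.

Now let $X$ be its visible options with receiver in $Y$, and let $i\in X$ have the least tolerance. For $j\in X$ we have $|s_j-r_i|\le(\delta+\lambda)\rho_j$. So each $j\ne i$ causes interference at least $J_j(\delta+\lambda)^{-\alpha}\ge J_i(\delta+\lambda)^{-\alpha}$ at $r_i$, and the same bound on $|X|$ follows. Summing over both cases and all sub-channels gives $U$. \qed

\subsection{Proof of Lemma~\ref{le:collar}}
(a) Let $A,B$ have level $\ell$ and let $Q$ have level $q\ge\ell$. Pick surviving sites $x\in A$ and $y\in B$. Exactly one of them is in $Q$. By Lemmas~\ref{le:tree} and~\ref{le:part}(a),
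\[
2^q/R\le|x-y|\le\theta_12^\ell.
\]
The segment from $x$ to $y$ meets $\partial Q$, so both cells are within $\theta_12^\ell$ of $\partial Q$.

(b) The level-$\ell$ cells of $\mathcal C(Q)$ lie within $(\theta_1+8)2^\ell$ of $\partial Q$. This region has area $O(2^{q+\ell})$, so there are $O(2^{q-\ell})$ such cells. Summing over levels gives $|\mathcal C(Q)|=O(R)=O(\log|V|)$.

If $A\in\mathcal C(Q)$ has level below $q$, its parent is also in $\mathcal C(Q)$. Given the parent's label, \eqref{eq:reg} leaves $O(1)$ choices for the label of $A$. There are $O(1)$ cells of level $q$ in the collar, each with $O(\log(|V|\Delta))$ possible labels. The number of regular labelings is therefore at most
\[
O(\log(|V|\Delta))^{O(1)}\cdot2^{O(\log|V|)},
\]
and they can be listed from the top level downward. \qed

\section{Proofs of Lemmas~\ref{le:sound} and~\ref{le:comp}}\label{app:dp}
For a set $S$, a sub-channel and a cell $Q$ of level $\ell$, write
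\[
a_Q^*=\sum_{j\in S:\ s_j\in Q,\ k_j<\ell}p_j.
\]
Suppose that every $S_Q$ consists of the options of $S$ that are visible at $Q$. Then Lemma~\ref{le:part}(b) gives two facts.
\begin{enumerate}
\item[(F1)] The numbers $a^*_Q$ satisfy the displayed inequality in (C2) with equality.
\item[(F2)] For $A=Q$ or $A\sim Q$, the total power of the options of $S$ with sender in $A$ is $a_A^*+\Pi_Q(A)$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{le:sound}}
By (C1) and the last claim of Lemma~\ref{le:part}(b), $S_Q$ consists of the selected options that are visible at $Q$. All options with an endpoint at a site are visible at its leaf, so $S$ obeys the rules. By (C2), (F1) and induction, $a_Q\ge a_Q^*$.

Let $A\sim B$. Consider the tree path between $A$ and $B$, without their lowest common ancestor. By Lemma~\ref{le:collar}(a), $A$ belongs to the collar of every cell on this path. Consecutive cells on it are either parent and child, or siblings. So by (C5), the label $\hat a_A$ in the state of $B$ equals the label in the state of $A$. By (C2) it is at least $a_A^*$.

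Fix $i\in S$, and let $B_\ell$ be the level-$\ell$ cell of $r_i$. Option $i$ is visible at $B_{k_i}$, at the partners of $B_\ell$ for $\ell\le k_i$, and at all ancestors of these cells up to $H_i$. By (C4), $f_{H_i}^i$ is therefore at least $b_{B_{k_i}}$ plus the sum of all the charges \eqref{eq:charge}.

Let $j\in S\setminus\{i\}$ use the same sub-channel. The rules give $s_j\ne r_i$. So there is exactly one level $\ell$ at which the cell $A$ of $s_j$ is a partner of $B_\ell$. By (F2), the term $p_jd(A,B_\ell)^{-\alpha}$ is included in $u_A^i$ if $\ell\le k_i$. If $\ell>k_i$, it is included in $b_{B_{k_i}}$ through (C3). Since $d(A,B_\ell)\le|s_j-r_i|$, we obtain
\[
I_i(S)\le f_{H_i}^i\le e^{6\eps}J_i.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{le:comp}}
\emph{Construction.} Let $S$ be feasible, and let $S_Q$ be its options visible at $Q$. Then $|S_Q|\le U$ and (C1) holds, by Lemma~\ref{le:part}.

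From the leaves upward, let $a_Q$ be the least fine value satisfying the displayed inequality in (C2). Write $[a]$ for the least coarse value that is at least $a$, and $A^{(k)}$ for the $k$-th ancestor of $A$, with $A^{(0)}=A$. Define
\begin{equation}\label{eq:inflate}
\hat a_A=\max_{k\ge0}\ \eta^k\,[a_{A^{(k)}}],
\end{equation}
and use this label in every collar that contains $A$. Then (C2) and (C5) hold. If $A'$ is the parent of $A$, then $\hat a_A=\max\{[a_A],\eta\hat a_{A'}\}$ and $a_A\le a_{A'}$. So the labelings are regular.

Put $b=0$ at the root. From the root downward, take the least fine values satisfying (C3). Finally, from the leaves upward, take the least fine values satisfying the displayed inequality in (C4). Since $Z=O(\log\Delta)$, we have $\eta^Z=\Delta^{-O(1)}$. So all nonzero values defined here lie in the permitted range when $C$ is large enough. It remains to prove $f_{H_i}^i\le e^{6\eps}J_i$ for $i\in S$.

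\emph{Rounding.} Each of the three fine recursions rounds at most once per level. It therefore loses a factor of at most $(1+\eps/Z)^Z\le e^\eps$. In particular $a_Q\le e^\eps a_Q^*$, and
\[
\hat a_A\le e^{2\eps}\Big(a_A^*+\sum_{k\ge1}\eta^ka^*_{A^{(k)}}\Big).
\]
The coarse labels do not enter the recursion for $a_Q$, so their error is incurred only once.

Let $B_\ell$ be the level-$\ell$ cell of $r_i$. For $\ell>k_i$, \eqref{eq:len} gives $|s_i-r_i|\le\theta2^\ell$, so $s_i$ is not in a partner of $B_\ell$. For $\ell\le k_i$, the power $p_i$ is subtracted in \eqref{eq:charge}. Every other sender is charged at exactly one level. Using (F2) and Lemma~\ref{le:part}(a), we get
\begin{equation}\label{eq:fbound}
f_{H_i}^i\le e^{4\e ps}\big((1+\eps)I_i(S)+X_i\big),
\end{equation}
where the fictitious interference created by \eqref{eq:inflate} is
\[
X_i=\sum_{\ell>k_i}\ \sum_{A\sim B_\ell}\ \sum_{k\ge1}\eta^k\,a^*_{A^{(k)}}\,d(A,B_\ell)^{-\alpha}.
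\]

\emph{Fictitious interference.} Put $z_i=\rho_i$, and put $z_j=|s_j-r_i|/(\theta_1+8)$ for the other options $j\in S$ on this sub-channel. We claim that if $p_j$ appears in $a^*_{A^{(k)}}$ with $A\sim B_\ell$, then
\begin{equation}\label{eq:scale}
2^{\ell+k}\ge z_j.
\end{equation}
For $j=i$, this holds because $k_i<\ell+k$. For $j\ne i$, it holds because $s_j\in A^{(k)}$, and so $|s_j-r_i|\le8\cdot2^{\ell+k}+\theta_12^\ell$.

Substitute $q=\ell+k$. We have $d(A,B_\ell)^{-\alpha}\le2^{k\alpha}2^{-q\alpha}$, and $B_\ell$ has at most $4\theta_1^2$ partners. By \eqref{eq:scale},
\begin{align*}
X_i&\le4\theta_1^2\sum_{k\ge1}(\eta2^\alpha)^k\sum_jp_j\sum_{q:\,2^q\ge z_j}2^{-q\alpha}\\
&\le\frac{4\theta_1^2\,2^{\alpha+1}\eta}{1-2^{-\alpha}}\sum_jp_jz_j^{-\alpha},
\end{align*}
where we used $\eta2^\alpha\le1/2$. The last sum equals $J_i+(\theta_1+8)^\alpha I_i(S)$, and $I_i(S)\le J_i$. So \eqref{eq:eta} gives $X_i\le\eps J_i$. By \eqref{eq:fbound},
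\[
f_{H_i}^i\le e^{4\eps}(1+2\eps)J_i\le e^{6\eps}J_i.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\eps\le1$ and $\gamma_1=2^{1/\kappa}-1$. We use the concavity bound
\begin{equation}\label{eq:conc}
\log(1+x/z)\ge z^{-1}\log(1+x),\qquad x\ge0,\ z\ge1.
\end{equation}

\emph{Options.} For each triple $(n,m,g)$, consider all powers $p=P_n(1+\eps)^{-a}$ and tolerances $J=\eps\sigma_m^2(1+\eps)^b$, with integers $a,b\ge0$. Define
\[
\gamma=\frac{ph_{n,m}}{\sigma_m^2+J},\qquad t=\frac{D_n}{W\log_2(1+\gamma)},
\]
and the weight $w=c_n-e_{n,m}-t$. List this option if
\[
\gamma\ge\gamma_1/(1+\eps)^2,\qquad pt\le(1+\eps)^2E_n,\qquad w\ge0.
\]
The first condition bounds $p$ from below and $J$ from above. It leaves $O(\log^2\Delta)$ options per triple, with powers and tolerances in $[\Delta^{-O(1)},\Delta^{O(1)}]$. It also gives \eqref{eq:floor} with $\gamma_0=\gamma_1/4$. The sizes of the weights do not affect the running time of Algorithm~\ref{alg}. The rule at an MD allows one option, and the rule at an ES allows one per sub-channel.

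\emph{Value of the packing problem.} Take any feasible solution of \eqref{eq:obj}. Move every MD whose latency exceeds $c_n$ to local training. This increases no latency and no transmission energy. Each MD that still offloads has $t_n\le c_n$, so Assumption~\ref{as:speed}(i) gives $\SINR_n\ge\gamma_1$.

For each such MD, round its power down to the grid, and round the interference $I$ that it receives up to a grid value $J$. Then $\sigma_m^2+J\le(1+\eps)(\sigma_m^2+I)$, so $\gamma\ge\SINR_n/(1+\eps)^2$. By \eqref{eq:conc}, $t\le(1+\eps)^2t_n$. After we remove those of negative weight, the resulting options are all listed and form a feasible set. Hence
\begin{equation}\label{eq:optlow}
\Tloc-(1+\eps)^2T^*\le\OPT\le\Tloc.
\end{equation}

\emph{Output.} Let $S$ be any $(1+\eps)$-feasible set. Use its options, and let all other MDs train locally. Each offloading MD has SINR at least $\gamma/(1+\eps)$, so its transmission time is at most $(1+\eps)t$. Its energy is at most $(1+\eps)^3E_n$, and
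\begin{equation}\label{eq:out}
T\le(1+\eps)\big(\Tloc-w(S)\big).
\end{equation}
Take $S$ from Theorem~\ref{th:pack}. By \eqref{eq:optlow} and \eqref{eq:out},
\[
\mathbb E[T]\le(1+\eps)\big((1+\eps)^2T^*+\eps\Tloc\big).
\]
Assumption~\ref{as:speed}(ii) gives $\Tloc\le\kappa T^*$. Replacing $\eps$ by a small multiple of $\eps/\kappa$ completes the proof. \qed

\section{Proofs of Corollaries~\ref{co:other}--\ref{co:cap}}\label{app:cor}
\subsection{Proof of Corollary~\ref{co:other}}
We modify the options of Appendix~\ref{app:main}.

(a) Give each option a share $\mu=(1+\eps)^{-c}$, with an integer $c\ge0$, and use the execution latency $e_{n,m}/\mu$ in its weight. The rule at an ES also requires the shares to sum to at most $1$. A nonnegative weight forces $\mu\ge1/\kappa$, so there are $O(1)$ shares. Rounding shares down increases execution latencies by a factor of at most $1+\eps$. Thus \eqref{eq:optlow} and \eqref{eq:out} still hold.

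(b) Let every MD with $c_n\le T_0$ train locally. Any other MD that meets the deadline has $t_n<c_n$, and hence $\SINR_n\ge\gamma_1$. For these MDs, replace the condition $w\ge0$ by $t+e_{n,m}\le(1+\eps)^2T_0$, and use the weight $D_n$. The same rounding maps the offloading MDs that meet the deadline in any solution to a feasible set. Every MD selected by Theorem~\ref{th:pack} finishes by $(1+\eps)^3T_0$.

(c) Use the given SINR floor in place of $\gamma_1$, and use the weight $\omega_n\log_2(1+\gamma)$. Rounding and $(1+\eps)$-feasibility together lose a factor of at most $(1+\eps)^3$ in SINR. By \eqref{eq:conc} they lose at most that factor in rate.

In each case we rescale $\eps$. \qed

\subsection{Proof of Corollary~\ref{co:many}}
We use the standard greedy argument for coverage \cite{nwf}. Fill the sub-channels one at a time. Let $v_n$ be the largest weight obtained so far for MD $n$, initially $0$, and let $v=\sum_nv_n$. For the next sub-channel, apply Theorem~\ref{th:pack} with one sub-channel and the weights $\max\{w-v_n,0\}$.

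The sub-channels are interchangeable, and some sub-channel of an optimal set has modified weight at least $(\OPT-v)/G$. So $v$ grows in expectation by at least $(1-\eps)(\OPT-v)/G$. After $G$ steps,
\[
\mathbb E[v]\ge(1-e^{-(1-\eps)})\OPT\ge(1-1/e-\eps)\OPT.
\]
Keeping only the heaviest option of each MD gives a $(1+\eps)$-feasible set of weight $v$. Now apply \eqref{eq:optlow}, \eqref{eq:out} and $T^*\le\Tloc$, and rescale $\eps$. \qed

\subsection{Proof of Corollary~\ref{co:cap}}
Let $\eps\le1/20$.

\emph{Powers.} If powers are prescribed, each link has one candidate power. If they have limits and $\sigma>0$, a chosen link needs power at least $\beta_i\sigma^2|s_i-r_i|^\alpha$. We then use a grid of ratio $1+\eps$ from the limit down to this value.

In the remaining cases, we first solve the problem with no noise and no limits. Any two powers in a solution then have ratio at most $\Delta^{2\alpha}/\gamma_0$. After scaling the largest to $1$, a grid with $O(\log\Delta)$ values again suffices.

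\emph{Options.} For each link and candidate power $p$, create an option with the weight of the link and tolerance
\[
J=(1+\eps)\big(p|s_i-r_i|^{-\alpha}/\beta_i-\sigma^2\big).
\]
Each site allows one option. Rounding the powers of an optimal solution up to the grid gives a feasible set.

Discard every option whose tolerance is below the least interference that one option can cause. Such an option cannot occur in a feasible set of two or more options, and we try the best single link separately. The remaining tolerances are at least $\Delta^{-O(1)}$, and \eqref{eq:floor} holds with $\gamma_0/2$. Let $S$ be the output of Theorem~\ref{th:pack}. If $|S|\le1$, it already meets the thresholds.

\emph{Removing the excess.} Otherwise we split $S$ into three classes. This is a known coloring property of weighted digraphs \cite{bjh}, and we include a proof. The matrix with entries
\[
\frac{p_j|s_j-r_i|^{-\alpha}}{(1+\eps)J_i}\qquad(i\ne j)
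\]
and zero diagonal has row sums at most $1$. Increase its off-diagonal entries so that each is at least $\eps/|S|$ and every row sums to $1+\eps$. Dividing by $1+\eps$ gives a stochastic matrix $F$. Its stationary distribution satisfies $\pi_i\ge(1-\pi_i)\eps/(2|S|)$, so $\pi_i\ge\eps/(3|S|)$.

For a partition into three classes, let $\Phi\in[0,1]$ be the sum of $\pi_iF_{ij}$ over ordered pairs in the same class. Since $\sum_j(\pi_iF_{ij}+\pi_jF_{ji})=2\pi_i$, there is a class in which $i$ would contribute at most $2\pi_i/3$ to $\Phi$. If the sum of $F_{ij}$ over the current class of $i$ exceeds $2/3+\eps$, moving $i$ therefore lowers $\Phi$ by at least $\eps\pi_i$.

After $O(|S|/\eps^2)$ moves, no such $i$ remains. Within its class, each link then receives interference at most
\[
(1+\eps)^3(2/3+\eps)\big(p_i|s_i-r_i|^{-\alpha}/\beta_i-\sigma^2\big).
\]
The leading factor is below $0.9$, so every class meets all thresholds. We return the heaviest class, or the best single link if it is heavier.

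If noise was ignored, the margin allows us to overcome it by scaling all powers up. If limits were ignored, then $\sigma=0$ and we scale all powers down. The expected weight is at least $(1-\eps)/3$ of the optimum, and rescaling $\eps$ completes the proof. \qed

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}
In both reductions $W=P_n=1$ and $c_n=4$. Each MD has its own ES, with execution latency $1$ there and $4$ at every other ES. We may assume that every offloading MD has latency below $4$. It then uses its own ES and has $t_n<3$.

(a) Take a cubic graph on $N$ vertices, with one MD and one ES per vertex. Let $D_n=\sigma_m^2=h_{n,n}=1$. Let the cross gains be $4$ between adjacent vertices and $0$ otherwise. An offloading MD needs $\SINR_n>2^{1/3}-1>1/4$. For two adjacent transmitting MDs, the product of the SINRs is at most $1/16$. So the offloading MDs form an independent set.

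Every offloading MD has latency at least $2$, and an independent set at full power attains this. Hence $T^*=4N-2\chi$, where $\chi$ is the size of a largest independent set. We have $\chi\ge N/4$, and it is NP-hard to approximate $\chi$ within some constant factor greater than $1$ \cite{ak}. The claim follows.

(b) Take a directed graph with $N$ arcs, no loops and no isolated vertices. Place its vertices at consecutive integer points of a line. For each arc, place an MD within $\delta\le1/4$ of its tail and that MD's ES within $\delta$ of its head, all at distinct points.

Set all noise powers to $\sigma^2=N2^\alpha$. This bounds the total interference that an ES can receive from MDs at other vertices. Choose a common data size $D=N^{-O(1)}$ so small that $t_n\le1/N$ at full power whenever the interference is at most $\sigma^2$.

An offloading MD needs SINR above $\gamma=2^{D/3}-1$, and hence power at least $\gamma\sigma^22^{-\alpha}$. If such an MD is at the same vertex as an ES, the SINR at that ES is at most $4^\alpha(2\delta)^\alpha/(\gamma\sigma^2)$. Choose $\delta=N^{-O(1)}$ so that this is below $\gamma$. Then no vertex is both the tail of an offloading arc and the head of another. So the offloading arcs belong to a directed cut.

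Conversely, all arcs of a directed cut can offload at full power with $t_n\le1/N$. If $\chi$ is the size of a largest directed cut, then
\[
4N-3\chi\le T^*\le4N-3\chi+1.
\]
We have $\chi\ge N/4$, and maximum directed cut is NP-hard to approximate within some constant factor greater than $1$ \cite{hastad}. The claim follows. \qed

\end{document}
```

Typographical correction: in the equation labeled `eq:fbound`, `e^{4\e ps}` should read `e^{4\eps}`.
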